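# On the limits of skip connections and normalisation layers in deep optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

MacDonald, Valmadre, Saratchandran and Lucey introduced normalised residual networks, whose loss is globally smooth and whose tangent kernel is positive definite everywhere. They stated that gradient descent trains these networks to global optimality on any linearly independent data. We show that this is false for every non-affine network in their class, and that the natural repairs fail too. Fix any normalised architecture, with the square or cross-entropy cost. Unless its loss is always convex in the normalised first-layer weights, there are *orthogonal* inputs on which randomly initialised gradient descent stays a fixed distance above the optimal loss forever, with probability arbitrarily close to one. For analytic scalar-valued networks other than single-index models, the same happens on linearly independent data that the network can *fit exactly*. Both exceptions are exact when the first layer alone is trained by gradient flow.

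## 1 Introduction

Most convergence proofs for deep networks combine smoothness with a lower bound on the tangent kernel near initialisation [2, 3]. MacDonald et al. [1] sought to make both properties global, using normalisation for the first and skip connections for the second. Their main result, Theorem 5.1 of [1], asserts convergence to a global minimum from every initialisation, for every convex cost and all linearly independent inputs.

We will see that three data points refute this assertion. One might still hope to save it in three ways:

1. *Randomise the initialisation*, so that exceptional starting points are ignored.
2. *Strengthen the hypothesis on the data*, by requiring orthogonal inputs or labels that can be fitted exactly.
3. *Choose the architecture well*, through its depth, width, nonlinearities or residual scaling.

We determine how much these changes can achieve.

1. For every architecture whose loss can be nonconvex in the normalised first layer, we construct orthogonal data on which randomly initialised gradient descent fails with probability at least $1-\delta$ (Theorem 5.1).
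2. For every analytic scalar-valued architecture that is not a single-index model, we do the same with independent inputs and exactly realisable labels (Theorem 5.2).
3. We prove converses, showing that neither exception can be removed and that boundedness of the first layer is the cause (Proposition 6.3).

We know of no earlier theorem giving permanent failure of randomly initialised gradient descent for arbitrary architectures.

## 2 Background

### 2.1 Normalised networks

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_1$ for the $\ell^1$ norm.

**Definition 2.1.** A **normalised network** is a model
$$x\mapsto\Phi_{\theta(\vartheta)}(P(W)x)\in\mathbb R^q$$
with parameters $W\in\mathbb R^{n\times d_0}$ and $\vartheta$, subject to the following conditions.

- The map $P:\mathbb R\to(-1,1)$, applied entrywise, is an odd $C^2$ bijection with $P'>0$ and with $P',P''$ bounded.
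- The map $\vartheta\mapsto\theta(\vartheta)$ is bounded, with bounded first and second derivatives. We write $\Theta$ for the closure of its range.
- The **tail** $(\theta,h)\mapsto\Phi_\theta(h)$ has a locally Lipschitz derivative.

The input dimension $d_0$ is determined by the data. If $\Theta$ is a single point, the tail is **frozen**.

In the **normalised residual networks** of [1], $P(w)=w/\sqrt{\epsilon_0+w^2}$. The tail consists of $L-1$ blocks $h\mapsto I_lh+g_l(h)$ of non-increasing width. Each $I_l$ has all singular values equal to $1$. Each $g_l$ is a composite of normalised linear layers and elementwise nonlinearities, with Jacobian norm at most some $\rho<1$. These networks satisfy Definition 2.1 whenever the nonlinearities have locally Lipschitz derivatives.

The cost is either the square cost $c(z,y)=|z-y|^2$ or the cross-entropy $c(z,y)=-\log\operatorname{softmax}(z)_y$. The logistic cost is the case of logits $(z,0)$. We write $\ell$ for the average cost on a dataset and $\ell^*$ for its infimum *over the parameters of the same network*.

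**Definition 2.2.** A **training procedure** draws the entries of $W$ independently from a fixed symmetric law, and draws $\vartheta$ independently from any law. It then runs either gradient flow or gradient descent with a prescribed sequence of positive step sizes. A random choice among finitely many procedures is also a procedure.

### 2.2 The convergence claim

For a normalised residual network on independent inputs, the tangent kernel is positive definite at every parameter [1, Theorem 4.7]. The proof of Theorem 5.1 of [1] uses this to obtain Polyak–Łojasiewicz (PŁ) constants $\mu_t$ along the trajectory, and needs $\sum_t\mu_t=\infty$.

It bounds the smallest singular value of $DP(W_t)$ below by a multiple of $t^{-3/4}$, and takes $\mu_t$ proportional to that singular value. However, the PŁ constant in [1, Theorem 2.4] involves its *square*. The resulting bound $t^{-3/2}$ is summable. Our results show that this gap cannot be filled.

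## 3 Related works

Linear independence of the inputs is a classical way to exclude suboptimal critical points at which the later layers have full rank [4]. Wang [5] recently obtained iterate-dependent PŁ inequalities for general architectures, and concludes convergence to a neighbourhood of a stationary point. Our examples show that such inequalities, even with global smoothness, do not imply global optimality.

Suboptimal local minima exist in considerable generality [6, 7, 8, 9]. The closest result is that of Ding, Li and Sun [8], which allows any depth, arbitrarily large width and almost any smooth activation, given $N>d_0(d_0+3)/2$ generic inputs. These existence theorems do not show that a random initialisation is likely to be trapped. In our setting $N\le d_0$, and the residual networks have no suboptimal critical points at all.

High-probability failure has been proved for particular networks of ReLU type [10, 11, 12], using the piecewise linear form of the activation. Gradient-concentration and statistical-query bounds [13, 14] limit what can be learned in polynomial time, but allow eventual convergence. Our theorems hold for all time and need no description of the trajectory.

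Several ingredients have precedents. Placing copies of a dataset on separate coordinates is due to Auer, Herbster and Warmuth [6], who also noted that a single neuron is benign on realisable data. Building a two-point constraint from positive combinations of costs is in the spirit of valued constraint satisfaction [15]. Proposition 6.2 is a variant of the dead-unit mechanism of [10, 12]. Proposition 6.3 uses standard path-length [16] and mirror-descent [17] arguments.

## 4 Formal framework

All proofs are in Appendix B.

**Definition 4.1.** A point $\theta\in\Theta$ is **nonconvex** if $h\mapsto c(\Phi_\theta(h),y)$ is nonconvex for some label $y$. For $q=1$ and the square cost, $\theta$ is **nonmonotone** if $\Phi_\theta$ fails to be monotone along some line.

For the square cost, nonconvex means non-affine. Nonmonotone means that $\Phi_\theta$ is not a single-index model, that is, a monotone function of one linear form (Appendix A). In this section we fix one of the two properties and assume that some $\theta$ has it.

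### 4.1 Anchoring

We first use data to make a trainable tail behave like a fixed function.

Let $\Pi$ be the identity for the square cost, and the orthogonal projection onto $\mathbf 1^\perp$ for cross-entropy. Thus $c(\Pi z,y)=c(z,y)$. Put
$$Z_\theta=\bigcap_h\ker\Pi D\Phi_\theta(h).$$
Among the $\theta$ with our property, choose $\theta^*$ minimising $\dim Z_\theta$. The property is open and this dimension is upper semicontinuous, so we may take $\theta^*$ in the range of $\theta(\cdot)$. Set
$$\Psi(x)=\Pi\Phi_{\theta^*}(x/2),\qquad V=Z_{\theta^*}^\perp .$$
Below, $\zeta=(\theta,B)$ ranges over $\Theta\times[-1,1]^{n\times n}$, $w$ ranges over $[-1,1]^n$, and $\zeta^*=(\theta^*,\mathrm{Id}/2)$.

A **gadget** consists of finitely many samples $(x,t,y)$, with $x\in\mathbb R^n$, $t\in\mathbb R$ and weights $\omega>0$, together with a constant $C$. Its **loss** and **ideal loss** are
$$\mathcal H(\zeta,w)=\sum\omega\,c(\Phi_\theta(Bx+tw),y)-C,\qquad H(v)=\sum\omega\,c(\Psi(x+tv),y)-C,$$
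where $v\in V$. Note that $H(v)=\mathcal H(\zeta^*,v/2)$.

**Proposition 4.2.** There are linear maps $\Lambda_\zeta:\mathbb R^n\to V$, continuous in $\zeta$ and with $\Lambda_{\zeta^*}(v/2)=v$ on $V$, such that the following holds. Given a gadget and $\epsilon>0$, one can append samples with $t=0$ and adjust $C$, leaving $H$ unchanged, so that
$$\mathcal H(\zeta,w)\ge H(\Lambda_\zeta w)-\epsilon\quad\text{for all }\zeta,w.$$
For the square cost, the new samples have the form $(b,0,\Psi(b))$ and integer weights, and $C$ is unchanged.

### 4.2 Double wells

Given an integer $J\ge1$, put $M=5J+1$ and $\epsilon=1/(10J)$. A gadget with rational weights is a **$J$-double well** if there are a norm $\|\cdot\|$ on $V$, a radius $r>0$, a point $p\in V\cap(-1,1)^n$ and a function $U:V\to[0,\infty)$ with
$$U(p)\le\epsilon,\quad U(0)\le5,\quad U\ge1\text{ on }\{\|v\|\le r\},\quad U\ge M+1\text{ on }\{\|v\|=r\},\tag{1}$$
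$$\mathcal H(\zeta,w)\ge U(\Lambda_\zeta w)-\epsilon\ \text{ for all }\zeta,w,\qquad H\le U+\epsilon\ \text{ on }\{0,p\}.\tag{2}$$
Thus a high barrier separates a shallow well at $0$ from a deeper well at $p$.

**Proposition 4.3.** In the nonconvex case, a $J$-double well exists for every $J$.

### 4.3 Slow coordinates

For $z\in\mathbb R^N$ and an integer $E\ge1$, let $X(z,E)$ be the matrix with the following rows:

- $E^2$ copies of $z^T/E^2$;
- one row $(z_je_i-z_ie_j)^T/E$ for each pair $i<j$.

Suppose these rows form part of an input matrix. The **effective column** of the block is the average $w$ of the $E^2$ columns of $P(W)$ that multiply the repeated rows.

**Proposition 4.4.**

1. $X(z,E)^TX(z,E)=|z|^2E^{-2}\,\mathrm{Id}_N$.
2. The block contributes $wz^T+\Xi$ to the first layer's output, where the entries of $\Xi$ are bounded by $|z|_1/E$.
3. Append the block to the input matrix of a fixed dataset, and run a training procedure for a fixed time. As $E\to\infty$, both $w$ and the block's contribution tend to zero in probability. The old parameters converge in distribution to their values in the run without the block.

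### 4.4 Ladders

**Definition 4.5.** A **ladder of height $J$** is a family of datasets $\mathcal D_k(E_1,\dots,E_k)$, indexed by $1\le k\le J$ and integers $E_i\ge E_{\min}$, together with constants $\alpha,\beta,r,M>0$. Each dataset has a $\beta$-smooth loss $\ell$, a rescaled loss $\hat\ell=\alpha\ell+\text{const}$, and continuous $V$-valued functions $v_1,\dots,v_J$ of the parameters, with $v_i=0$ for $i>k$. We require:

- **(L1)** If $\hat\ell<M$, then $\|v_i\|\ne r$ for all $i$.
- **(L2)** If $\hat\ell<\inf\hat\ell+\frac12$, then $\hat\ell<M$ and $\|v_i\|>r$ for all $i\le k$.
- **(L3)** For each procedure and each fixed time, the law of $(\hat\ell,v_1,\dots,v_J)$ on $\mathcal D_{k+1}$ converges weakly to its law on $\mathcal D_k$ as $E_{k+1}\to\infty$.

**Proposition 4.6.** For every procedure with step sizes at most $1/\beta$, some dataset in the ladder satisfies
$$\mathbb P\Big(\ell_t\ge\ell^*+\frac1{2\alpha}\text{ for all }t\Big)\ge1-\frac1J .$$

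## 5 Main theorems

**Theorem 5.1 (orthogonal inputs).** Fix a normalised network with the square or cross-entropy cost, and suppose that some $\theta$ is nonconvex. For every $\delta>0$ there are $N$ and $\tau,\eta_0,\Delta>0$ with the following property. For every training procedure with step sizes at most $\eta_0$, there is a dataset of $N$ mutually orthogonal inputs, of a common length in $[\tau,2\tau]$, on which
$$\mathbb P\big(\ell_t\ge\ell^*+\Delta\text{ for all }t\big)\ge1-\delta .$$
This dataset also has a nonempty open set of initialisations from which $\ell_t\ge\ell^*+\Delta$ for all $t$ and all step sizes at most $\eta_0$.

**Theorem 5.2 (realisable labels).** Fix a normalised network with $q=1$ and the square cost. Suppose that every $\Phi_\theta$ is real-analytic and that some $\theta$ is nonmonotone. For every $\delta>0$ there are $N$ and $\eta_0,\Delta>0$ with the following property. For every training procedure with step sizes at most $\eta_0$, there is a dataset of at most $N$ linearly independent inputs on which $\ell=0$ at some finite parameter, and yet
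$$\mathbb P\big(\ell_t\ge\Delta\text{ for all }t\big)\ge1-\delta .$$

In both theorems, the gap $\Delta$ is independent of the initial law and of the step sizes.

*Idea of proof.* Place $J$ double wells on separate input coordinates, each much slower than the last. The dataset $\mathcal D_k$ contains only the first $k$ of these coordinates.

Suppose a run nearly reaches the optimum of $\mathcal D_k$. It does so in finite time, during which much slower coordinates would hardly have moved. On $\mathcal D_J$, the same run therefore falls below the barrier while the later coordinates are still in their shallow wells. It is then trapped with exactly $k$ coordinates outside those wells. These $J$ outcomes are mutually exclusive, so some $\mathcal D_k$ has success probability at most $1/J$. ∎

## 6 Practical implications

A finite search over seeds, initial scales and step sizes up to $\eta_0$ does not help. Given $K$ procedures, apply either theorem to their uniform mixture with $\delta/K$ in place of $\delta$. On the resulting dataset, all $K$ runs fail with probability at least $1-\delta$.

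### 6.1 Arbitrary learning rates

The statement in [1] allows any learning rate, chosen after seeing the data. The next result refutes that exact statement.

**Proposition 6.1.** For every normalised network with some non-affine $\Phi_\theta$, there are three linearly independent inputs, labels and an initialisation such that gradient descent on the square cost stays bounded away from $\ell^*$, for every sequence of step sizes.

For the cross-entropy cost emphasised in [1], a single sample can already cause a large failure. Take the input $1/4$, the cost $\log(1+e^{-z})$, and the width-one normalised residual network
$$h_1=\tfrac14P(w),\qquad h_2=h_1+\operatorname{sigmoid}(\rho P(a)h_1),$$
followed by $k$ blocks $h\mapsto h+\rho P(b_l)\operatorname{ELU}(\rho P(a_l)h)$.

**Proposition 6.2.** Initialise these parameters independently from symmetric laws without atoms. With probability at least $1-e^{-k/32}$, for all positive step sizes and at all times, the margin is at most $2(k+1)(1+\rho^2)^{-k/8}$ times its supremum.

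### 6.2 What can be recovered

**Proposition 6.3.** For a normalised residual network on linearly independent inputs, gradient flow satisfies $\ell_t\to\ell^*$ from every initialisation in each of the following cases.

1. In the first layer, $P$ is replaced by an **unbounded** odd $C^2$ function whose derivative is positive and non-increasing on $[0,\infty)$. Here $\ell^*=0$.
2. The tail is frozen and $h\mapsto c(\Phi(h),y)$ is convex for every $y$.
3. The tail is a frozen single-index model, the cost is the square cost, and $\ell=0$ at a finite parameter.

By (2) and (3), nonconvexity and nonmonotonicity are necessary as well as sufficient in our theorems, for frozen residual tails under gradient flow. By (1), the threshold on the normalisation is also exact. For $P'(w)$ proportional to $(1+w^2)^{-a/2}$ and a nonconvex residual tail, gradient flow converges globally on all independent data if and only if $a\le1$. Entry normalisation has $a=3$.

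## 7 Discussion

Our theorems are worst-case statements. The dataset and its input dimension depend on the procedure, the common length $\tau$ is small, and the constants come from compactness. The initial law may not depend on $d_0$, so the main theorems do not cover fan-in scaling, although Proposition 6.2 does. Nothing here contradicts the experiments in [1] or its positivity theorem for the tangent kernel.

We leave three questions open. First, can orthogonality and realisability be imposed together? Second, can one dataset defeat all small learning rates with high probability, for an arbitrary architecture? Third, do the theorems extend to stochastic gradients, for which the loss is not monotone?

## 8 Conclusion

Normalisation and skip connections give global smoothness and remove suboptimal critical points, but they do not give global convergence. Once the first layer is bounded entrywise, any nonconvexity in it can be amplified into a trap for almost all runs, even on orthogonal inputs.

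## References

[1] L. E. MacDonald, J. Valmadre, H. Saratchandran and S. Lucey. On skip connections and normalisation layers in deep optimisation. *NeurIPS*, 2023. arXiv:2210.05371.

[2] S. S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

[3] C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

[4] Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.

[5] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

[6] P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[7] C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

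[8] T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[9] C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262.

[10] P. Cheridito, A. Jentzen and F. Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. *J. Complexity*, 2021.

[11] D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.

[12] A. Jentzen and A. Riekert. Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks. arXiv:2402.05155.

[13] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.

[14] Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

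[15] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM*, 2016.

[16] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[17] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

[18] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[19] F. Deutsch. *Best Approximation in Inner Product Spaces*. Springer, 2001.

## Appendix A. Examples

**Square cost.** If $|\Phi-y|^2$ is convex for every $y$, then letting $y\to\infty$ along each signed coordinate axis shows that each coordinate of $\Phi$ is convex and concave. Hence nonconvex means non-affine.

**Single-index models.** If a scalar $\Phi$ is monotone along every line, then each set $\{\Phi\le a\}$ is closed and convex, with convex complement. The nontrivial ones are nested half-spaces, hence parallel. So $\Phi$ is a monotone function of one linear form. The converse is clear.

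**A standard block.** Let $\Phi(h)=Ih+A_2\phi(A_1h)$, with $n>q$ and $\phi$ non-affine. Activate one hidden unit, with incoming weights in $\ker I$ and a small weight $a$ to the first output. Along a line in $\ker I$, the cross-entropy is
$$c(z,y)+a\,\partial_1c(z,y)\,\phi(s)+O(a^2),$$
locally uniformly in $s$. Since $\partial_1c\ne0$, this is nonconvex for one sign of $a$. When $q=1$, the direction of $\nabla\Phi$ is not constant, so the block is also nonmonotone. Both conclusions hold however weak the residual branch is.

## Appendix B. Proofs

### B.1 Uniform smoothness

Write $\ell=\Gamma(P(W)X,\vartheta)$, where $\Gamma(G,\vartheta)$ is the average cost when the first layer outputs $G$. Then
$$\nabla_W\ell=P'(W)\odot(\nabla_G\Gamma\,X^T).\tag{3}$$
Suppose that the sample size, the labels and the $\ell^1$ norms of the inputs are bounded. Then $G$ and $|X|$ are bounded. For bounded $G$, the gradient of $\Gamma$ is bounded and Lipschitz. Since $P'$ and $P''$ are bounded, $\ell$ is $\beta$-smooth with $\beta$ **independent of $d_0$**.

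### B.2 Proof of Proposition 4.2

Let $D(z,z')$ be $|z-z'|^2$ for the square cost, and $\mathrm{KL}(\operatorname{softmax}z'\,\|\operatorname{softmax}z)$ for cross-entropy. As a function of $z$, it is a positive combination of costs $c(z,y)$ minus a constant. It is nonnegative and vanishes exactly when $\Pi z=\Pi z'$.

Choose $b_1,\dots,b_s$ such that $Tv=(D\Psi(b_i)v)_i$ is injective on $V$, and let $T^+$ be a left inverse. Define
$$\Lambda_\zeta w=T^+\big(\Pi D\Phi_\theta(Bb_i)w\big)_i .$$
This is continuous in $\zeta$, and $\Lambda_{\zeta^*}(v/2)=v$.

Call $\zeta$ *exact* if $\Pi\Phi_\theta(Bx)=\Psi(x)$ for all $x$. We claim that an exact $\zeta$ satisfies
$$\Pi\Phi_\theta(Bx+tw)=\Psi(x+t\Lambda_\zeta w)\quad\text{for all }x,t,w.\tag{4}$$
Indeed, $\theta$ inherits nonconvexity, or nonmonotonicity, from $\Psi$. Hence $\dim Z_\theta\ge\dim Z_{\theta^*}$. The chain rule gives $B^{-1}(Z_\theta)\subset Z_{\theta^*}$. So the map $\mathbb R^n\to\mathbb R^n/Z_\theta$ induced by $B$ has rank at least $n-\dim Z_{\theta^*}$, and is therefore onto.

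Write $w\in Bv+Z_\theta$. The left side of (4) then equals $\Psi(x+tv)$, and we may replace $v$ by its projection onto $V$. Differentiating in $t$ at $t=0$, $x=b_i$ gives $v=\Lambda_\zeta w$, which proves (4).

The set of $(\zeta,w)$ with $\mathcal H(\zeta,w)\le H(\Lambda_\zeta w)-\epsilon$ is compact. By (4), it contains no exact $\zeta$. Each of its points therefore has a neighbourhood on which $D(\Phi_\theta(Bb),\Psi(b))>0$ for some $b$. A finite sum of these terms is bounded away from zero on the whole set. Append a large integer multiple of that sum to the gadget. It is nonnegative and contributes zero to $H$. ∎

### B.3 Proof of Proposition 4.3

Choose $y$ such that $g=c(\Psi(\cdot),y)$ is nonconvex. Since $g$ is invariant under translation by $Z_{\theta^*}$, it is nonconvex on $V$. With the $b_i$ above, define
$$\|v\|^2=\lim_{t\to0}t^{-2}\sum_iD\big(\Psi(b_i+tv),\Psi(b_i)\big).\tag{5}$$
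The Hessian of $D(\cdot,z')$ at $z'$ is positive definite on the range of $\Pi$, and $T$ is injective. So (5) is a Euclidean norm on $V$, and the convergence is uniform on bounded sets.

Let $\mathcal C$ be the convex cone generated by the real constants and the functions $g(a+tv)$ and $\|v-a\|^2$, for $a\in V$ and $t\in\mathbb R$. By (5), each member of $\mathcal C$ is a limit of ideal losses, uniformly on bounded sets.

Call a nonempty compact set $S\subset V$ a *well set* if, for every $\xi>0$, some nonnegative $u\in\mathcal C$ satisfies $u\le\xi$ on $S$ and $u\ge1$ wherever $\operatorname{dist}(v,S)\ge\xi$. By scaling, $1$ can be replaced by any constant. Well sets are preserved by the maps $v\mapsto a+tv$ with $t\ne0$. A nonempty intersection of two well sets is a well set, by compactness and by adding the two functions. We construct a well set with exactly two points.

*Step 1: a nonconvex well set.* For small $\mu>0$, the function $f=g+\mu\|\cdot\|^2$ is nonconvex. It is continuous and grows superlinearly, because $g\ge0$. For such a function, the convex envelope $\bar f$ is attained at each point by a finite convex combination [18, Corollary 3.47].

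Choose $v_0$ with $\bar f(v_0)<f(v_0)$, and subtract from $f$ an affine function supporting $\bar f$ at $v_0$. The result is nonnegative and coercive, and lies in $\mathcal C$ by completing the square. Its zero set $S$ is therefore a well set. Attainment of the envelope gives $v_0\in\operatorname{conv}(S)\setminus S$.

*Step 2: a well set on a sphere.* The Bunt–Motzkin theorem states that a closed subset of a Euclidean space is convex if every point has a unique nearest point in it [19, Chapter 12]. Hence there is a point $a$ whose set $S'$ of nearest points in $S$ has at least two elements. Put $d=\operatorname{dist}(a,S)$ and $Q(v)=\|v-a\|^2-d^2$.

Given $\xi>0$, choose $K>0$ with $KQ\ge2$ at the points of $S$ whose distance from $S'$ is at least $\xi/2$. On a small enough neighbourhood $O$ of $S$, we have $KQ\ge-\xi/2$. We also have $KQ\ge1$ at the points of $O$ whose distance from $S'$ is at least $\xi$.

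Take a nonnegative $u\in\mathcal C$ with $u\le\xi/2$ on $S$ and $u\ge1+Kd^2$ outside $O$. The function $u+KQ+\xi/2$ shows that $S'$ is a well set.

*Step 3: two points.* The set $S'$ lies on a sphere whose centre $o$ is in its affine hull. If $S'$ has at least three points, then two distinct ones satisfy $p_1+p_2\ne2o$. The well set $S'\cap(p_1+p_2-S')$ contains $p_1$ and $p_2$. Its points are equidistant from $o$ and $p_1+p_2-o$, so its affine hull has smaller dimension. Repeating this step ends with a two-point well set.

After a translation and a dilation, this set is $\{0,p\}$ with $p\in(-1,1)^n$. Put $r=\|p\|/2$. Choose a nonnegative $u\in\mathcal C$ with $u\le\epsilon$ on $\{0,p\}$ and $u\ge M+1$ on $\{\|v\|=r\}$. Then
$$U=u+r^{-2}\|\cdot-p\|^2$$
satisfies (1).

Approximate $U$ within $\epsilon/3$ by an ideal loss on the bounded set of all $\Lambda_\zeta w$, which contains $0$ and $p$. Apply Proposition 4.2 with error $\epsilon/3$. Finally, make the weights rational, changing $\mathcal H$ by at most $\epsilon/3$ on its compact domain. This gives (2). ∎

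### B.4 Proof of Proposition 4.4

The repeated rows contribute $zz^T/E^2$ to the Gram matrix. The other rows contribute $(|z|^2\mathrm{Id}-zz^T)/E^2$. This proves (1). Each column of those other rows has $\ell^1$ norm at most $|z|_1/E$, which proves (2).

For (3), put $X'=X(z,E)$, so that $|X'|=O(1/E)$, and let $W'$ be the new weights. Give the old parameters the same initialisation in both runs. The entries of $P(W'_0)$ are independent, centred and bounded by $1$. Hence
$$\mathbb E|P(W_0')X'|^2\le n|X'|^2,\qquad\mathbb E|w_0|^2\le n/E^2 .$$
By equation (3), $|\nabla_{W'}\ell|=O(1/E)$ everywhere, so $W'$ moves by $O(1/E)$ in a fixed time. Thus $P(W')X'$ and $w$ tend to zero in probability, uniformly up to that time.

The gradient in the old parameters differs from the gradient without the block by $O(|P(W')X'|)$. The latter gradient is Lipschitz, so Grönwall's inequality, in discrete or continuous form, finishes the proof. For a mixture of procedures, condition on the choice made. ∎

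### B.5 Proof of Proposition 4.6

Define the disjoint open sets
$$\mathcal T_j=\{\hat\ell<M,\ \ \|v_i\|>r\text{ for }i\le j,\ \ \|v_i\|<r\text{ for }i>j\}.$$
The loss does not increase along gradient flow, or along the segment joining consecutive iterates when the step size is at most $1/\beta$. By (L1) and continuity, a run that enters $\mathcal T_j$ never leaves it.

Let $\pi_{k,j}$ be the probability that the run on $\mathcal D_k$ enters $\mathcal T_j$. Then $\sum_j\pi_{k,j}\le1$. Also, $\pi_{k,j}$ is the supremum over $t$ of the probability of being in $\mathcal T_j$ at time $t$. By (L3) and the portmanteau theorem,
$$\liminf_{E_{k+1}\to\infty}\pi_{k+1,j}\ge\pi_{k,j}.\tag{6}$$

Suppose that the conclusion fails for every dataset in the ladder. By (L2), we then always have $\pi_{k,k}>1/J$. Fix $E_1$, and use (6) to choose $E_2,\dots,E_J$ in turn so that $\pi_{k,j}>1/J$ for all $1\le j\le k$. At $k=J$ these probabilities sum to more than $1$, a contradiction. ∎

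### B.6 Proof of Theorem 5.1

Take $J\ge1/\delta$ and a $J$-double well. We may assume that some sample has $x\ne0$, by including an extra anchor in B.3.

Make $J$ copies of the gadget, giving a sample $(x,t,y)$ of copy $i$ the input $(x,te_i)\in\mathbb R^{n+J}$. Repeat samples in proportion to their rational weights. This gives $N$ samples. For a suitable $\alpha>0$, their average cost under first-layer weights $(B,w_1,\dots,w_J)$, multiplied by $\alpha$, equals $\sum_i\mathcal H(\zeta,w_i)+JC$.

Let $z_1,\dots,z_{n+J}\in\mathbb R^N$ be the rows of their input matrix. The dataset $\mathcal D_k$ has the same labels, and its input matrix stacks the blocks
$$X(z_a,E_0)\quad(a\le n),\qquad X(z_{n+i},E_i)\quad(i\le k).$$
By Proposition 4.4(1), its inputs are orthogonal and have a common length.

Let $B$ consist of the first $n$ effective columns, and let $w_1,\dots,w_k$ be the others. Put $w_i=0$ for $i>k$, and define $v_i=\Lambda_\zeta w_i$ and $\hat\ell=\alpha\ell-JC$. By Proposition 4.4(2), we can fix $E_0$ so large that
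$$\Big|\hat\ell-\sum_{i=1}^J\mathcal H(\zeta,w_i)\Big|\le\frac1{10}\tag{7}$$
at all parameters, whenever every $E_i\ge E_0$.

Put $\tau^2=E_0^{-2}\sum_{a\le n}|z_a|^2>0$. Choose $E_{\min}\ge E_0$ so that the common length is always at most $2\tau$. Section B.1 gives one $\beta$ for the whole family.

By (1), (2) and (7),
$$\hat\ell\ge\sum_{i=1}^JU(v_i)-\frac15,\qquad\inf\hat\ell\le(J-k)U(0)+\frac3{10}.\tag{8}$$
The second bound comes from $\zeta=\zeta^*$ and $w_1=\dots=w_k=p/2$.

If some $\|v_i\|=r$, the first bound gives $\hat\ell>M$, which is (L1). If $\|v_i\|\le r$ for some $i\le k$, then
$$\hat\ell\ge(J-k)U(0)+\tfrac45\ge\inf\hat\ell+\tfrac12 .$$
Since also $\inf\hat\ell+\frac12<M$, we obtain (L2). Proposition 4.4(3) gives (L3).

Proposition 4.6 now proves the probability bound, with $\eta_0=1/\beta$ and $\Delta=1/(2\alpha)$.

For the final assertion, use $\mathcal T_0$. It is open and cannot be left, and (L2) gives $\ell\ge\ell^*+\Delta$ on it. It contains any parameter with $\zeta=\zeta^*$ and all $w_i=0$, since there $\hat\ell\le5J+\frac15<M$. ∎

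### B.7 Proof of Theorem 5.2

Take $J\ge1/\delta$, and use Section 4.1 with the nonmonotone property.

*A realisable double well.* Some function $\psi(s)=\Psi(b_0+sp)$ is not monotone. By projecting and rescaling, we may take $p\in V\cap(-1,1)^n$. There are $s_1<s_2<s_3$ with $\psi(s_2)$ strictly above, or strictly below, both $\psi(s_1)$ and $\psi(s_3)$. Choose $s\in(s_1,s_2)$ with $\psi(s)$ strictly between $\psi(s_2)$ and $\psi(s_3)$.

For every $b$ in a neighbourhood of $b_0+sp$, the intermediate value theorem gives $t(b)>0$ with $\Psi(b+t(b)p)=\Psi(b)$. By analyticity, the gradients of $\Psi$ on this neighbourhood span $V$. Choose finitely many of its points $b_a$ whose gradients span $V$. Then
$$H_1(v)=\sum_a\big(\Psi(b_a+t(b_a)v)-\Psi(b_a)\big)^2$$
vanishes at $p$ and has an isolated zero at $0$.

Next choose $b$ with $D\Psi(b)p\ne0$. For some $\lambda\in(0,1)$ there are $t_\pm$ with $\Psi(b+t_\pm p)=\Psi(b)\pm\lambda$. Put $\omega=\lceil\lambda^{-2}\rceil$ and
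$$H_2(v)=\omega\sum_\pm\big(\Psi(b+t_\pm v)-\Psi(b)\mp\lambda\big)^2 .$$
Then $H_2(p)=0$ and $H_2(0)=2\omega\lambda^2\in[2,4]$.

Choose $r$ so small that $H_2\ge1$ on the ball of radius $r$ and $H_1>0$ on its boundary. For a large integer $K$, the function $U=KH_1+H_2$ satisfies (1). It is the ideal loss of a gadget with integer weights and $C=0$, and Proposition 4.2 supplies (2).

*The datasets.* Start with $J$ copies of this gadget, repeating samples according to their weights, and let $N_0$ be the total number of samples. Keep only the inputs $x\in\mathbb R^n$. In each copy, call the $2\omega$ samples coming from $H_2$ *unsplit*, and relabel them $\Psi(b)$. This defines $\mathcal D_0$.

To obtain $\mathcal D_{k+1}$ from $\mathcal D_k$:

1. Duplicate every sample.
2. For each unsplit sample of copy $k+1$, give its two duplicates the labels $\Psi(b)\pm\lambda$ and the values $t=t_\pm$.
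3. Append the block $X(z,E_{k+1})$, where $z$ lists the values $t$ on copy $k+1$ and is zero elsewhere.

Since $z\ne0$, the last block makes the inputs linearly independent. There are at most $2^JN_0$ samples.

Let $B$ be the normalised weights on the first $n$ coordinates, and define $w_i$ and $v_i$ as in B.6. The loss is zero when $\zeta=\zeta^*$, every column of $P(W)$ multiplying a repeated row equals $p/2$, and the remaining columns vanish. This is a finite parameter.

*The ladder conditions.* Put $\hat\ell=N_0\ell+(J-k)\,2\omega\lambda^2$. The identity
$$(f-y-\lambda)^2+(f-y+\lambda)^2=2(f-y)^2+2\lambda^2$$
has two consequences.

First, $\hat\ell$ equals $\sum_i\mathcal H(\zeta,w_i)$ if the errors $\Xi$ are omitted. Hence (7) holds for large $E_{\min}$, and (8), (L1) and (L2) follow as in B.6.

Second, steps 1 and 2 change $\ell$ only by a constant and leave $\hat\ell$ unchanged. Hence Proposition 4.4(3) gives (L3).

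Section B.1 again gives a uniform $\beta$, and Proposition 4.6 completes the proof. ∎

### B.8 Proof of Proposition 6.1

Choose $\theta$ in the range of $\theta(\cdot)$, and vectors $b,v$, such that
$$e=\Phi_\theta(b+v)+\Phi_\theta(b-v)-2\Phi_\theta(b)\ne0 .$$
Take $R>|b|+|v|$. Give the inputs $(R,\pm R,0)$ the label $Ke$, and give $(R,0,\tau)$ the label $-2Ke$. Writing $f_\pm,f_0$ for the outputs,
$$3\ell-6K^2|e|^2=|f_+|^2+|f_-|^2+|f_0|^2-2K\langle e,f_++f_--2f_0\rangle .$$

The loss is even in the second column of $W$. If that column starts at zero, it therefore stays at zero for all step sizes. For small $\tau>0$ we then have $|f_++f_--2f_0|\le|e|/2$, uniformly in the other parameters. So the right side stays at least $-K|e|^2$.

With the chosen $\theta$ and $P(W)=(b/R,v/R,0)$, the right side equals $C'-2K|e|^2$, where $C'$ is independent of $K$. Take $K>C'/|e|^2$. ∎

### B.9 Proof of Proposition 6.2

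At every parameter, $3/16<h_2<13/16$. Each later block fixes $0$ and has derivative in $[1-\rho^2,1+\rho^2]$. So all later activations are positive, and the loss is strictly decreasing in each block's output.

If $a_l,b_l<0$, the output of block $l$ is decreasing in both parameters. Every gradient step then makes both more negative. Such a block adds less than $1$ to its input, because $|\operatorname{ELU}|<1$ on the negative axis.

If $m$ blocks start in this state, the margin never exceeds $(m+1)(1+\rho^2)^{k-m}$. Its supremum is at least $\frac12(1+\rho^2)^k$, as one sees by taking $w=0$ and $a_l,b_l\to\infty$. Finally, $m$ is binomial with parameters $k$ and $1/4$, so Hoeffding's inequality gives $\mathbb P(m\le k/8)\le e^{-k/32}$. ∎

### B.10 Proof of Proposition 6.3

(1) Let $s(t)$ be the length of the trajectory up to time $t$. Since $s(t)\le\sqrt{t\ell_0}$, the flow exists for all time. Suppose that $\ell_t\ge a>0$ for all $t$. At each time, some sample has cost at least $a$, and hence a cost gradient of norm at least $\min(2\sqrt a,1-e^{-a})$.

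The skip connections give $|D\Phi^Tu|\ge(1-\rho)^{L-1}|u|$ for all $u$. By (3) and independence of the inputs, there is $\kappa>0$ with
$$\dot s=|\nabla\ell|\ge\kappa P'(|W_0|+s).$$
Therefore
$$-\dot\ell=|\nabla\ell|\,\dot s\ge\kappa\frac{d}{dt}P(|W_0|+s).$$
As $P$ is unbounded, $s$ must be bounded. But then $\dot s$ is bounded below by a positive constant, a contradiction.

(2) and (3). Put $A=P(W)$ and write $\ell=\mathcal L(A)$. Let $\chi$ satisfy $\chi''(P(w))=P'(w)^{-2}$. For a matrix $A^*$ with entries in $(-1,1)$, the Bregman divergence
$$\mathcal B_t=\sum_{i,j}\big[\chi(A^*_{ij})-\chi(A_{ij})-\chi'(A_{ij})(A^*_{ij}-A_{ij})\big]\ge0$$
satisfies $\dot{\mathcal B}=-\langle\nabla\mathcal L(A),A-A^*\rangle$.

Suppose that $\langle\nabla\mathcal L(A),A-A^*\rangle\ge\kappa(\mathcal L(A)-\mathcal L(A^*))$ for all $A$. Since the loss is non-increasing, integration gives
$$\ell_t\le\mathcal L(A^*)+\frac{\mathcal B_0}{\kappa t}.$$

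In case (2), convexity gives the required inequality with $\kappa=1$ for every $A^*$.

In case (3), write $\Phi(h)=\psi(\langle u,h\rangle)$ with $|u|=1$ and $\psi$ increasing. Then $(1-\rho)^{L-1}\le\psi'\le(1+\rho)^{L-1}$. For an $A^*$ of zero loss, the inequality holds sample by sample, with $\kappa=2\big(\frac{1-\rho}{1+\rho}\big)^{L-1}$. ∎
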